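# THE SQUARE-ROOT LAW OF OPPONENT POOLS

Claude

*Autonomous unpublished manuscript*

**Near-tight memory–query bounds for softmax self-play in Bayesian games with inexact gradients**

## ABSTRACT

An opponent pool can be added to regularized self-play without destroying convergence. We ask how much speed the pool buys. We study symmetric zero-sum games with independent private types and $M$ strategies per type, a class that contains matrix games. A method stores at most $N$ policies or payoff vectors, forms softmax policies from linear combinations of the stored vectors, and pays one query for each new payoff vector. Answers carry adversarial errors of a sufficiently small inverse-polynomial size. In this model, exploitability $\epsilon$ costs

$$\tilde\Theta\Big(\frac{1}{\epsilon\sqrt N}+\epsilon^{-2/3}\Big)$$

queries for every $N\ge 20$, up to factors polylogarithmic in $M$ and $1/\epsilon$. A pool of size $N$ therefore gives a speedup of $\sqrt N$, until $N$ reaches $\epsilon^{-2/3}$. The upper bound comes from an algorithm that pools its own checkpoints, accepts arbitrary external opponents, and returns one softmax policy. Its inner problems use only stored data and are assumed to be solved exactly. The lower bound holds even with exact best responses, and uses games with two strategies and polynomially many types.

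## 1 INTRODUCTION

Self-play systems for two-player zero-sum games often train against frozen opponents as well as against the current policy (Lanctot et al., 2017; Vinyals et al., 2019). Each frozen opponent must be stored and evaluated, so a designer has to decide how many to keep.

However, existing guarantees give little guidance on this choice. CoDA-R (Anonymous, 2027) shows that a pool is safe: with exact implicit steps, the trained policy converges to a Nash strategy under any sequence of admissions. Its rates do not improve with the pool, so its suggestion that pool opponents also add speed remains unproved. Moreover, mirror prox reaches exploitability $O(\log M/K)$ after $K$ queries with a constant number of stored vectors (Nemirovski, 2004). To show that a pool helps, one must beat this rate with a pool and also rule out beating it without one.

We do both, for every pool size, in a model that contains the standard entropic self-play methods. Up to logarithms, the best exploitability after $K$ queries with $N\le K$ stored items is $1/(K\sqrt N)$. The gain comes from retaining opponents. Our algorithm needs no exploiter, while our lower bound permits exact best responses. Our contributions are as follows.

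- **Lower bound.** For all $N$, $K$ and $\delta\in(0,\frac12]$, there is a two-strategy game with private types on which errors of size $\delta$ hold every method in the model to exploitability $\Omega\big(1/(K\sqrt{\min\{N,K\}}\log^2(K/\delta))\big)$ (§3).
- **Algorithm.** Gated Pool Self-play (GaPS) admits checkpoints only when training stalls. It weights them by a linear rule coupled to the policy step, and it empties the pool when the pool is full (§4).
- **Upper bound.** For $20\le N\le\epsilon^{-2/3}$ and errors up to $\epsilon^4/(10^6\log M)$, GaPS uses $\tilde O(1/(\epsilon\sqrt N))$ queries, whatever the number of types. This matches the lower bound (§5).

The results count queries rather than running time, and GaPS uses signed pool weights. The lower bound concerns the linear-span model of Definition 2.1. It is not a bound on bits of memory, and we do not prove it for single-type games of polynomial size.

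## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Pools and regularized self-play.** Double Oracle and PSRO grow a pool of best responses (McMahan et al., 2003; Lanctot et al., 2017). Regularized methods use a constant number of policies (Pérolat et al., 2021; Sokota et al., 2023), and with extragradient steps they return a single policy after $\tilde O(1/\epsilon)$ queries (Cen et al., 2021). From CoDA-R we take two ideas: pool weights evaluated at the new policy, and one budget that pays for both policy movement and pool use.

**Query complexity of games.** With unrestricted memory, matrix games can be solved in $\tilde O(\epsilon^{-2/3})$ queries (Karmarkar et al., 2026), and this is optimal for deterministic algorithms (Kornowski & Shamir, 2026). That endpoint of our curve is therefore known. We also use two ideas of Karmarkar et al. (2025; 2026): a failed step teaches something about the matrix, and the matrix has small Frobenius norm in the local geometry of entropy. Within one local subproblem, their analysis already exchanges $N$ rank-one updates for a step size of $\sqrt N$. They leave memory improvements to future work. To our knowledge, the dependence of the query complexity on the number of stored vectors was not known.

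**Projection methods.** Our primal update is a restricted-memory level step (Ben-Tal & Nemirovski, 2005), with cuts taken from approximate proximal steps as in Solodov & Svaiter (2000). Totally corrective boosting uses similar entropy projections (Warmuth et al., 2006). The analysis uses the Pythagorean inequality of Csiszár (1975), the Rademacher–Menshov chaining argument, and a skew-symmetric version of the log-determinant potential from linear bandits.

**Memory and finite precision.** Greenbaum (1989) showed that perturbed Lanczos behaves like exact Lanczos on a larger matrix with tightly clustered eigenvalues. Musco et al. (2018) proved degree lower bounds for polynomials on such clusters. We combine this picture with the polynomial method of Nemirovsky (1992) and impose it on every method of bounded capacity. Known memory–query trade-offs for nonsmooth convex optimization (Marsden et al., 2022; Menart et al., 2026) count bits and use a different oracle.

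### 2.2 Preliminaries

Unmarked norms are Euclidean, logarithms are natural, and $c_0,C$ denote positive absolute constants whose values may change.

Each player independently draws a type $c$ from a full-support distribution $\mu$ on a finite set $\mathcal C$, then chooses one of $M\ge2$ strategies. Let $\Omega=\mathcal C\times[M]$. A *policy* is an element of

$$X=\Big\{x\in\mathbb R_{\ge0}^{\Omega}:\ \sum_s x(c,s)=\mu(c)\ \text{ for all } c\Big\}.$$

The payoff of $x$ against $y$ is $x^\top Ay$, where $A=-A^\top$ has entries in $[-1,1]$. Exploitability is $\mathrm{Expl}(x)=\max_{y\in X}y^\top Ax$. One type gives the setting of CoDA-R. An asymmetric matrix game is obtained from two equally likely types, one per seat, with payoff zero between equal types. Its duality gap is then $4\,\mathrm{Expl}$.

A *table* is a vector in $\mathbb R^\Omega$. Its softmax policy is

$$\sigma(\theta)(c,s)=\mu(c)\,\frac{e^{\theta(c,s)}}{\sum_{s'}e^{\theta(c,s')}}.$$

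**Definition 2.1 (Capacity).** A method of *capacity* $N$ holds at most $N$ items at any time, each a table or a policy, and starts with none. A policy is *available* if it lies in the closed convex hull of the stored policies and of the policies $\sigma(\theta)$, with $\theta$ in the span of the stored tables and the constant table.

At no cost, the method may store a table from that span, store an available policy, or delete an item. In one *query*, it names an available policy $y$ and stores an adversarially chosen table $g(y)$ with

$$\|g(y)-Ay\|_\infty\le\delta.$$

Its output is an available policy. Coefficients may be chosen by any rule, and scalars may be stored freely.

Multiplicative weights, its optimistic version, entropic mirror prox, magnetic mirror descent, and fictitious play have constant capacity. Best responses with uniform tie-breaking are limits of softmax policies, so Double Oracle with a bounded pool is also covered. Regret matching and Euclidean projected gradient store nonlinear functions of tables and are not covered.

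The map $\sigma$ is the gradient of a convex function, so it is monotone. The function $\theta\mapsto\mathrm{KL}(p\|\sigma(\theta))$ is convex, and $\mathrm{KL}(p\|\sigma(0))\le\Lambda:=\log M$. For $x=\sigma(\theta)$, $y=\sigma(\phi)$ and $p\in X$,

$$\mathrm{KL}(p\|x)=\mathrm{KL}(p\|y)+\mathrm{KL}(y\|x)+\langle\phi-\theta,\,p-y\rangle. \tag{1}$$

We also use the Pinsker and Hellinger inequalities, with square roots taken coordinatewise:

$$\|p-p'\|_1^2\le2\,\mathrm{KL}(p\|p'),\qquad \|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p'). \tag{2}$$

## 3 WHY A SMALL POOL IS SLOW

**Theorem 3.1 (Lower bound).** *Let $N,K\ge1$ and $0<\delta\le\frac12$. There is a game with $M=2$ and $(K/\delta)^{O(1)}$ types with the following property. Against any method of capacity $N$ making at most $K$ queries, answers with error at most $\delta$ can force its output $x$ to satisfy*

$$\mathrm{Expl}(x)\ \ge\ \frac{c_0}{K\sqrt{\min\{N,K\}}\,\log^2(K/\delta)}.$$

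*This holds even if the method is randomized and chooses its coefficients knowing $A$.*

The proof is in Appendix A.3.

### 3.1 Forgotten Directions Can Be Reused

The hard game is built from a rotation operator with $J$ frequencies, each repeated a little more than $\min\{N,K\}$ times. The stored items cannot span any of its eigenspaces. The adversary uses a spare direction to imitate an infinite-dimensional operator in which every frequency is blurred into a short interval. Directions that the method forgets become spare again, so the imitation can continue indefinitely. The first lemma supplies frequencies for which a tiny blur is enough.

**Lemma 3.2 (A fragile spectrum).** *Let $0<\beta\le\frac1{20}$, and let $J\ge K\log(e/\beta)$ be a multiple of $4$. There are continuous real functions $\omega_1,\dots,\omega_J$ on $[-\beta,\beta]$ such that:*

*(a) $\sum_j\omega_j(0)^2=1$, $\ |\omega_j(0)|\ge1/J$, and $|\omega_j(t)-\omega_j(0)|\le2\beta$.*

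*(b) Every complex polynomial $p$ with degree at most $K$ and $p(0)=1$ satisfies $\mathbb E\,|p(\omega_j(t))|^2\ge e^{-2}$, where $j$ and $t$ are independent and uniform.*

The proof is in Appendix A.1. Softmax is nonlinear and could in principle escape the imitation. The second lemma prevents this by giving the types a nearly rotation-invariant distribution, as in the classical approximation of a ball by a sum of segments. For a standard Gaussian $\xi\in\mathbb R^n$, put $\Psi(v)=\mathbb E[\xi\tanh\langle v,\xi\rangle]$. By rotation invariance, $\Psi(v)$ is a multiple of $v$ of norm at most $\sqrt{2/\pi}$.

**Lemma 3.3 (Nearly isotropic types).** *Let $B$ be skew-symmetric on $\mathbb R^n$ with $\|B\|_{\rm op}\le1\le\|B\|_F$. Let $\|u_\star\|=\frac12$ and $0<\beta\le\frac1{20}$. There are $R=\lceil C(n/\beta)^4\rceil$ vectors $\xi_1,\dots,\xi_R$ such that:*

*(a) $\big\|\frac1R\sum_c\xi_c\tanh\langle v,\xi_c\rangle-\Psi(v)\big\|\le\beta$ for all $v\in\mathbb R^n$.*

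*(b) $\|\xi_c\|\le\sqrt n+C\sqrt{\log R}$ for all $c$.*

*(c) $|\langle s\xi_c-u_\star,\,B(s'\xi_{c'}-u_\star)\rangle|\le C\|B\|_F\log R$ for all $c,c'$ and all signs $s,s'$.*

The proof is in Appendix A.2. Part (c) explains the square root. Repeating each frequency $N$ times multiplies $\|B\|_F$ by $\sqrt N$, and the payoffs must be scaled down by that factor.

## 4 GaPS: ADMITTING OPPONENTS WHEN TRAINING STALLS

Fix $0<\epsilon\le\frac14$ and an integer $m$ with $2\le m\le2\epsilon^{-2/3}$. Assume $\delta\le\epsilon^4/(10^6\Lambda)$. Set

$$\tau=\frac{\epsilon}{2\Lambda},\qquad \eta=\frac{\sqrt m}{2000}.$$

The target is a regularized equilibrium $x_\tau=\sigma(Ax_\tau/\tau)$, which exists by Brouwer's theorem. Applying (1) with $\theta=0$ and $\phi=Ax_\tau/\tau$ gives $p^\top Ax_\tau\le\tau\,\mathrm{KL}(p\|\sigma(0))$ for all $p\in X$. Hence

$$\mathrm{Expl}(x_\tau)\le\tau\Lambda=\epsilon/2. \tag{3}$$

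GaPS runs in epochs. An epoch starts from an anchor $x_0=\sigma(\theta_0)$ and a radius $d$ with $\mathrm{KL}(x_\tau\|x_0)\le d$, and returns an anchor for radius $d/2$. The first epoch has $\theta_0=0$ and $d=\Lambda$. Once $d\le\epsilon^2/8$, the anchor is output. Within an epoch, write

$$h(p)=\mathrm{KL}(p\|x_0),\qquad\gamma=\tau d/4,\qquad\rho=\eta\gamma.$$

Since $\epsilon^3/(64\Lambda)<\gamma\le\epsilon/8$, our assumptions imply

$$m\rho\le\tfrac23,\qquad\delta\le\frac{\gamma}{1000\,m}. \tag{4}$$

Algorithm 1 lists one epoch, and the next three subsections define its parts.

---

**Algorithm 1** One epoch of GaPS

Start with $x=x_0$, an empty pool, and no gates. Query $x$. Repeat:

1. Compute a challenger $y$ from $x$ and the pool by (5). Query $y$.
2. Take as active gates the gate of $y$, the summary gate of $x$, all frozen gates, and the gates of any external opponents.
3. If Lemma 4.3(a) applies, return the witness of the combined gate as the next $\theta_0$. Otherwise compute the projection $x^+$ and its summary gate, and query $x^+$.
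4. If $\mathrm{KL}(x^+\|x)<\rho/2$, call the step a *stall*. Admit $y-x$ and then $x^+-y$ to the pool, and freeze the summary gate of $x$.
5. If the pool has $2m$ members, discard them and all frozen gates. In either case set $x\leftarrow x^+$.

---

### 4.1 Dual Side: Weights from the Meta-Game

A pool member $z_i$ is a difference of two queried policies. It is stored as the difference $q_i$ of their payoff tables, so $\|q_i-Az_i\|_\infty\le2\delta$. Let $Z$ and $Q$ have columns $z_i$ and $q_i$, in order of admission. The *meta-game* $G$ is the skew-symmetric matrix with $G_{ij}=\langle z_i,q_j\rangle$ for $i>j$. These entries are recorded when $z_i$ is admitted.

Given the current policy $x=\sigma(\theta)$, the challenger $y=\sigma(\phi)$, the weights $w$, and the step size $t$ solve

$$\phi=\frac{\theta+t\,(g(x)+Qw)}{1+t\tau},\qquad(\gamma I+G)\,w=-Q^\top(y-x),\qquad\mathrm{KL}(y\|x)+t\gamma=\rho. \tag{5}$$

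With exact tables, $y$ is a regularized step against the signed mixture $v=x+Zw$, and the middle equation reads $\gamma w_i=z_i^\top A(y-v)$. Each member is thus weighted by how much better it does against $y$ than against $v$. Solving (5) needs no query.

**Lemma 4.1 (The step exists).** *System (5) has a solution with $0<t\le\eta$.*

### 4.2 Primal Side: Projection onto Gates

A *gate* is a pair $(f,\phi)$, where $f$ is an affine function on $X$ and $\phi$ is a table called its *witness*. Since policies have total mass one, we identify $f$ with a table through $f(p)=\langle f,p\rangle$. A policy $p$ *passes* the gate if $f(p)\ge0$. The gate is *valid* if

$$f(x_\tau)\ \ge\ \tau\big(\mathrm{KL}(x_\tau\|\sigma(\phi))-d/2\big). \tag{6}$$

If a valid gate has $f(x_\tau)\le0$, its witness is therefore an anchor for radius $d/2$.

**Lemma 4.2 (Valid gates).** *The following gates are valid.*

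*(a) For a challenger $y=\sigma(\phi)$, the gate $f(p)=\langle g(y)-\tau\phi,\,p-y\rangle-\gamma$ with witness $\phi$.*

*(b) For any external opponent $o\in X$, the gate $f(p)=\langle g(o),p\rangle+\epsilon$ with witness $0$.*

*(c) Any convex combination of valid gates, with the witnesses combined using the same weights.*

**Lemma 4.3 (Stop or project).** *For any finite nonempty family of gates, at least one of the following holds.*

*(a) Some convex combination $f$ of them satisfies $f(p)\le0$ whenever $h(p)\le d$.*

*(b) The minimizer $x^+$ of $h$ among policies passing all the gates exists and has $h(x^+)\le d$. It equals $\sigma(\theta_0+\sum_i\lambda_if_i)$ for some $\lambda\ge0$, and every $p\in X$ with $\sum_i\lambda_if_i(p)\ge0$ satisfies*

$$h(p)\ \ge\ h(x^+)+\mathrm{KL}(p\|x^+). \tag{7}$$

The proofs of Lemmas 4.1–4.3 are in Appendix A.4. The *summary gate* of $x^+$ is the convex combination with weights proportional to $\lambda$. If $\lambda=0$, then $x^+=x_0$, inequality (7) holds for all $p$, and no summary gate is needed. By Lemma 4.2, every gate used in an epoch is valid.

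### 4.3 Pool Capacity

Each stall adds two pool tables and at most one frozen gate, which takes two more tables. Twelve working tables hold $\theta_0$, the logits and payoff tables of $x,y,x^+$, the function of the new gate, and two summary gates. All of them are linear combinations of earlier tables and the constant table. GaPS therefore has capacity $4m+12$. It also keeps the $O(m^2)$ scalars of $G$.

## 5 THEORETICAL ANALYSIS

The projection $x^+$ passes the summary gate of $x$. By (7), every step that does not return satisfies

$$h(x)+\mathrm{KL}(x^+\|x)\ \le\ h(x^+)\ \le\ d. \tag{8}$$

An epoch thus has a budget of $d$, and each step that does not stall spends at least $\rho/2$. We show that the same budget pays for the stalls.

### 5.1 A Full Pool Spends Budget

Let $\mathcal D=\det(I+G/\gamma)$, with $\mathcal D=1$ for the empty pool.

**Lemma 5.1 (A stall enlarges the meta-game).** *The two admissions at a stall multiply $\mathcal D$ by at least $5/4$.*

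The proof (Appendix A.5) shows that a stall occurs only when the pool mispredicts the challenger's payoff table. The prediction error is an entry of a Schur complement of the enlarged matrix.

Now consider a full pool, created by $m$ stalls with policies $(x^{(j)},y^{(j)},x^{+(j)})$ for $j=0,\dots,m-1$. Let $\nu\in\mathbb R^\Omega$ be the coordinatewise maximum of these $3m$ policies, and let $V=\|\nu\|_1$. The algorithm never computes $\nu$.

**Lemma 5.2 (A large meta-game needs diverse checkpoints).** *For a full pool,*

$$\log\mathcal D\le(16\,m\eta V)^{2/3}+0.016\,m.$$

**Lemma 5.3 (Diverse checkpoints need budget).** *Let $L=\lceil\log_2m\rceil$ and $\Delta h=h(x^{(m-1)})-h(x^{(0)})$. Then $\sqrt V\le2+L\sqrt{\Delta h}$.*

The proofs are in Appendices A.6 and A.7. Since $\log\frac54-0.016>\frac15$ and $16\eta=\sqrt m/125$, Lemmas 5.1 and 5.2 give $\frac15\le V^{2/3}/25$. Hence $V\ge5^{3/2}>9$, and Lemma 5.3 yields

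$$\Delta h\ \ge\ L^{-2}\qquad\text{for every full pool.} \tag{9}$$

### 5.2 Rates

**Theorem 5.4 (Upper bound).** *Let $0<\epsilon\le\frac14$, $\ 2\le m\le2\epsilon^{-2/3}$, and $0\le\delta\le\epsilon^4/(10^6\log M)$. On every game of §2.2, GaPS with exact inner solves has capacity $4m+12$ and outputs one softmax policy of exploitability at most $\epsilon$ after*

$$O\Big(\frac{\log M}{\epsilon\sqrt m}\,\log\frac{\log M}{\epsilon}\ +\ m\log^2m\,\log M\Big)$$

*queries. The guarantee is unchanged if external opponents enter and leave arbitrarily, apart from one extra query per entry and one extra table per opponent present.*

The proof is in Appendix A.8. It counts the moving steps with (8) and the stalls with (9).

**Corollary 5.5 (The square-root law).** *Let $N\ge20$, $\ 0<\epsilon\le\frac14$, and $0<\delta\le\epsilon^4/(10^6\log M)$. Let $K^*$ be the least number of queries with which a method of capacity $N$ guarantees exploitability at most $\epsilon$. The guarantee must hold for all games with at most $M$ strategies per type, any number of types, and all errors up to $\delta$. Then*

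$$\frac{c_0}{\log^2(1/\delta)}\ \le\ \frac{K^*}{\epsilon^{-1}N^{-1/2}+\epsilon^{-2/3}}\ \le\ C\log M\,\log^2\frac{\log M}{\epsilon}.$$

The proof is in Appendix A.8. The lower bound depends only logarithmically on $\delta$, so its exponents survive errors as small as $\exp(-\epsilon^{-o(1)})$.

## 6 CONCLUSION

For softmax self-play in games with private types and slightly inexact gradients, a pool of $N$ items reduces the worst-case number of queries by a factor of $\sqrt N$, up to logarithms. The gain stops at $N\approx\epsilon^{-2/3}$. The learner's own checkpoints attain it, and best-response exploiters cannot replace the storage. Open questions include the lower bound for single-type games, the trade-off with exact gradients, and whether nonnegative pool weights suffice.

## A PROOFS

### A.1 Lemma 3.2: A Fragile Spectrum

Let $T_J$ be the Chebyshev polynomial of degree $J$. Since $4$ divides $J$,

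$$T_J(\zeta)=\cos(J\arcsin\zeta)=1-\tfrac12J^2\zeta^2+O(\zeta^4).$$

For $|t|\le\beta$, the $J$ roots of $T_J(\zeta)=t$ are

$$\zeta_j(t)=\cos\frac{(j-\frac12)\pi+(-1)^j\arcsin t}{J},\qquad j=1,\dots,J.$$

They are nonzero because $T_J(0)=1$. Define $\omega_j(t)=1/(J\zeta_j(t))$.

**(a)** Comparing the expansion above with $T_J(\zeta)=\prod_j(1-\zeta/\zeta_j(0))$ gives $\sum_j\zeta_j(0)^{-2}=J^2$. Hence $\sum_j\omega_j(0)^2=1$, and in particular $|\omega_j(0)|\le1$. Also $|\zeta_j(0)|\le1$ gives $|\omega_j(0)|\ge1/J$. Finally, $|1/\omega_j(t)-1/\omega_j(0)|\le|\arcsin t|\le\pi\beta/2$, so

$$|\omega_j(t)-\omega_j(0)|\le\frac{\pi\beta/2}{1-\pi\beta/2}\le2\beta.$$

**(b)** For any $\alpha\in\mathbb C$,

$$\prod_j\big(1-\alpha\,\omega_j(t)\big)=\prod_j\frac{\zeta_j(t)-\alpha/J}{\zeta_j(t)}=\frac{T_J(\alpha/J)-t}{1-t}.$$

For $z\in\mathbb C$ and uniform $t$, we have $\mathbb E\log|z-t|\ge\mathbb E\log|\mathrm{Re}\,z-t|\ge\mathbb E\log|t|=-\log(e/\beta)$. The second inequality holds because, among intervals of a given length, the centered one minimizes the integral of $\log|\cdot|$. Also $\mathbb E\log(1-t)\le0$ by Jensen's inequality. Therefore

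$$\mathbb E_{j,t}\log|1-\alpha\,\omega_j(t)|\ \ge\ -\frac{\log(e/\beta)}{J}\ \ge\ -\frac1K.$$

The polynomial $p$ is a product of at most $K$ such factors, so $\mathbb E\log|p(\omega_j(t))|\ge-1$. Jensen's inequality gives the claim. ■

### A.2 Lemma 3.3: Nearly Isotropic Types

Draw $\xi_1,\dots,\xi_R$ as independent standard Gaussians. We show that each property fails with probability at most $\frac14$.

**(a)** Write $\tanh r=\mathbb E\,\mathrm{sign}(r-\vartheta)$, where $\vartheta$ has distribution function $(1+\tanh)/2$. It then suffices to bound

$$\sup_f\Big\|\frac1R\sum_c\xi_cf(\xi_c)-\mathbb E\,\xi f(\xi)\Big\|$$

over $\pm1$-valued indicators $f$ of affine halfspaces. By Sauer's lemma, these take at most $(R+1)^{n+1}$ patterns on the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum in each coordinate by $O(\sqrt{n\log R/R})$. Summing over the $n$ coordinates gives $O(n^{3/2}R^{-3/8})$. This is at most $\beta/4$ when the constant in $R$ is large, and Markov's inequality applies.

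**(b)** This follows from Gaussian concentration of the norm and a union bound.

**(c)** The same argument gives $\|B\xi_c\|\le\|B\|_F+O(\sqrt{\log R})$ for all $c$. For $c\ne c'$ and given $\xi_{c'}$, the variable $\langle\xi_c,B\xi_{c'}\rangle$ is a centered Gaussian with standard deviation $\|B\xi_{c'}\|$. By a union bound, all these variables are $O(\|B\|_F\log R)$. For $c=c'$ the term vanishes by skew-symmetry, as does $\langle u_\star,Bu_\star\rangle$. The cross terms $\langle\xi_c,Bu_\star\rangle$ have standard deviation at most $\frac12$, so they are all $O(\sqrt{\log R})$. ■

### A.3 Theorem 3.1: The Lower Bound

**The game.** Let $\beta=\beta_0\delta^2/K^2$, where the absolute constant $\beta_0\le\frac1{20}$ is fixed below. Let $\ell=\log(e/\beta)$, let $J$ be the least multiple of $4$ with $J\ge K\ell$, and let $n_0=\min\{N,K\}+2$.

Regard $\mathcal E=(\mathbb C^{n_0})^J$ as a real Euclidean space of dimension $n=2Jn_0=O(K^2\ell)$. Let $B$ multiply block $j$ by $\mathrm i\,\omega_j(0)$. By Lemma 3.2(a), $B$ is skew-symmetric and

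$$\|B\|_{\rm op}\le1,\qquad\|B\|_F^2=2n_0,\qquad\|Bu\|\ge\|u\|/J.$$

Let $u_\star$ have norm $1/(2\sqrt J)$ in each block, and take the vectors $\xi_c$ of Lemma 3.3. Since $K^2\le1/\beta$, we have $\log R=O(\ell)$. Types are uniform on $[R]$, strategies are $s=\pm1$, and

$$A\big((c,s),(c',s')\big)=\kappa\,\langle s\xi_c-u_\star,\,B(s'\xi_{c'}-u_\star)\rangle,\qquad\kappa=\frac1{C\sqrt{n_0}\,\ell}\le1.$$

This matrix is skew-symmetric, and its entries lie in $[-1,1]$ by Lemma 3.3(c). Define the *mean* of a policy by $\bar\xi(x)=\sum_{c,s}x(c,s)\,s\,\xi_c$. Then

$$(Ay)(c,s)=\kappa\,\langle s\xi_c-u_\star,\,B(\bar\xi(y)-u_\star)\rangle. \tag{10}$$

Say that a table has *slope* $v$ if it equals $s\langle v,\xi_c\rangle$ plus a constant. By Lemma 3.3(a), its softmax policy has mean within $\beta$ of $\Psi(v)$.

Given a policy $x$, put $v=B(\bar\xi(x)-u_\star)$. If $v\ne0$, consider opponents with slope $\lambda v$ as $\lambda\to\infty$. Since $\Psi(\lambda v)\to\sqrt{2/\pi}\,v/\|v\|$, we obtain

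$$\mathrm{Expl}(x)\ \ge\ \kappa\Big(\sqrt{2/\pi}-\beta-\tfrac12\Big)\|v\|\ \ge\ \frac{\kappa}{5J}\,\|\bar\xi(x)-u_\star\|. \tag{11}$$

This also holds trivially if $v=0$.

**What the method remembers.** Every answer will have a slope. We attach a vector to each stored item. For a table it is the slope. For a policy it is a vector of norm at most $1$ within $\beta$ of the mean. Let $\mathcal L$ be the real span of the vectors attached to the currently stored items. Then

$$\text{every available policy has mean within }\beta\text{ of some }u\in\mathcal L\text{ with }\|u\|\le1. \tag{12}$$

Indeed, this holds for stored policies by definition, and for softmax policies because $\Psi(v)$ is a multiple of $v$ of norm at most $1$. The property is preserved by mixtures and limits. When a policy is stored, we attach the vector given by (12). Free operations therefore never enlarge $\mathcal L$, and a query adds at most one dimension. Hence $\dim\mathcal L\le\min\{N,K\}$ at all times.

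**The invariant.** Let $\mathcal H$ be the complex $L^2$ space of the uniform probability measure on $[J]\times[-\beta,\beta]$. Let $\mathcal H_j$ consist of the functions supported on index $j$. Let $\mathcal P_k\subset\mathcal H$ consist of the functions $p(\omega_j(t))$ with $\deg p\le k$ and $p(0)=0$.

After $k$ queries, the adversary holds a complex-linear isometry $W:\mathcal E\to\mathcal H$ that maps block $j$ into $\mathcal H_j$ and satisfies

$$Wu_\star=\tfrac12\ \text{ (the constant function)},\qquad W\mathcal L\subseteq\mathcal P_k.$$

Such a $W$ exists initially, because $\mathcal L=\{0\}$ and the block norms of $u_\star$ and of the constant $\frac12$ agree. Free operations preserve the invariant.

**Answering a query.** Suppose $y$ is queried, and take $u$ from (12). Define

$$\psi(j,t)=\mathrm i\,\omega_j(t)\cdot\big(W(u-u_\star)\big)(j,t),\qquad\text{so that }\psi\in\mathcal P_{k+1}.$$

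Let $D_j\subset\mathbb C^{n_0}$ be the complex span of the $j$-th blocks of $u_\star$ and of the vectors in $\mathcal L$. Its dimension is at most $n_0-1$. Hence $WD_j$ and the $j$-th block of $\psi$ lie in a common $n_0$-dimensional subspace of $\mathcal H_j$. Extend $W|_{D_j}$ to an isometry from $\mathbb C^{n_0}$ onto that subspace.

Doing this for every $j$ gives a new isometry $W'$. It agrees with $W$ on $\mathcal L$ and on $u_\star$, and it has $\psi=W'v$ for some $v\in\mathcal E$. The adversary answers

$$g(c,s)=\kappa\,\langle s\xi_c-u_\star,\,v\rangle.$$

This table has slope $\kappa v$, so $W'$ satisfies the invariant for $k+1$.

**The answer is accurate.** The function $W'B(u-u_\star)$ equals $\mathrm i\,\omega_j(0)\,W(u-u_\star)$ on block $j$. Lemma 3.2(a) gives

$$\|v-B(u-u_\star)\|\le2\beta\,\|u-u_\star\|\le3\beta,$$

and so $\|v-B(\bar\xi(y)-u_\star)\|\le4\beta$. By (10) and Lemma 3.3(b),

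$$\|g-Ay\|_\infty\le4\beta\big(\max_c\|\xi_c\|+\tfrac12\big)\le CK\beta\sqrt\ell\le CK\sqrt\beta=C\sqrt{\beta_0}\,\delta,$$

where we used $\beta\ell\le1$. The constant $C$ does not depend on $\beta_0$, so we can fix $\beta_0$ to make the error at most $\delta$.

**The output.** Let $x$ be the output, and take $u$ from (12). Then $2W(u_\star-u)=1-2Wu$ is a polynomial in $\omega_j(t)$ of degree at most $K$ with constant term $1$. Lemma 3.2(b) gives $\|u-u_\star\|\ge1/(2e)$. Hence $\|\bar\xi(x)-u_\star\|\ge1/(2e)-\beta\ge\frac18$. By (11),

$$\mathrm{Expl}(x)\ge\frac{\kappa}{40J}\ge\frac{c_0}{K\sqrt{n_0}\,\ell^2}.$$

Finally, $n_0\le3\min\{N,K\}$, $\ \ell=O(\log(K/\delta))$, and $R=(K/\delta)^{O(1)}$. The argument applies to every sequence of choices, so it covers randomized methods and methods that know $A$. ■

### A.4 Lemmas 4.1, 4.2, and 4.3

**Proof of Lemma 4.1.** For $t\in[0,\eta]$, let $\phi_t(w)$ be given by the first equation of (5), and put

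$$\Gamma_t(w)=(\gamma I+G)w+Q^\top\big(\sigma(\phi_t(w))-x\big).$$

The difference $\phi_t(w)-\phi_t(w')$ is a nonnegative multiple of $Q(w-w')$. Since $\sigma$ is monotone and $G$ is skew-symmetric, the continuous map $\Gamma_t$ is $\gamma$-strongly monotone. It therefore has a unique zero $w_t$. The bound $\gamma\|w_t-w_{t'}\|\le\|\Gamma_t(w_{t'})\|$ shows that $w_t$ is continuous in $t$. For an empty pool there is no $w$ to solve for.

The continuous function $\mathrm{KL}(\sigma(\phi_t(w_t))\|x)+t\gamma$ equals $0$ at $t=0$ and is at least $\rho$ at $t=\eta$. It therefore takes the value $\rho$ on $(0,\eta]$. ■

**Proof of Lemma 4.2.** (a) By skew-symmetry, and then by (1) with $p$ equal to the first of its two softmax policies,

$$\langle Ay-\tau\phi,\,x_\tau-y\rangle=\langle Ax_\tau-\tau\phi,\,x_\tau-y\rangle=\tau\big(\mathrm{KL}(x_\tau\|y)+\mathrm{KL}(y\|x_\tau)\big).$$

Thus $f(x_\tau)\ge\tau\,\mathrm{KL}(x_\tau\|y)-2\delta-\gamma$. By (4), $2\delta+\gamma\le2\gamma=\tau d/2$, which gives (6).

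(b) By (3), $f(x_\tau)\ge\epsilon/2-\delta=\tau\Lambda-\delta$. This gives (6), because $\mathrm{KL}(x_\tau\|\sigma(0))\le\Lambda$ and $\delta\le\tau d/2$.

(c) The left side of (6) is linear in $f$, and the right side is convex in $\phi$. ■

**Proof of Lemma 4.3.** The set $\{p\in X:h(p)\le d\}$ is compact and convex. By the minimax theorem, either (a) holds or some $p$ in this set has $f_i(p)>0$ for all $i$.

In the second case $x^+$ exists, $h(x^+)\le d$, and Slater's condition holds. So there is $\lambda\ge0$ such that $\sum_i\lambda_if_i(x^+)=0$ and $x^+$ minimizes $h-\sum_i\lambda_if_i$ over $X$. The unique such minimizer is $\sigma(\theta_0+\sum_i\lambda_if_i)$. Identity (1) now gives

$$h(p)=\mathrm{KL}(p\|x^+)+h(x^+)+\sum_i\lambda_if_i(p),$$

which proves (7). ■

### A.5 Lemma 5.1: A Stall Enlarges the Meta-Game

Put $b=y-x$ and $a=x^+-y$. Define the prediction error $r=\langle a,\ g(y)-g(x)-Qw\rangle$.

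**The error is large.** By (5), $\phi-\theta=t\,(g(x)+Qw-\tau\phi)$. Since $x^+$ passes the gate of $y$,

$$\langle\phi-\theta,a\rangle=t\big(\langle g(y)-\tau\phi,a\rangle-r\big)\ge t(\gamma-r).$$

By (1) and the last equation of (5),

$$\mathrm{KL}(x^+\|x)\ge\mathrm{KL}(y\|x)+t\gamma-tr=\rho-tr.$$

At a stall the left side is below $\rho/2$. Since $0<t\le\eta$, we get $r>\rho/(2\eta)=\gamma/2$.

**The determinant grows.** Let $U=[\,b\ \ a\,]$, $\ \chi=\langle a,g(y)-g(x)\rangle$, and $S=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The admissions replace $\gamma I+G$ by

$$\begin{pmatrix}\gamma I+G&-Q^\top U\\ U^\top Q&\gamma I+\chi S\end{pmatrix}.$$

By the Schur complement formula, $\mathcal D$ is multiplied by $\det(I+H/\gamma)$, where

$$H=\chi S+U^\top Q(\gamma I+G)^{-1}Q^\top U.$$

The middle equation of (5) gives $H_{21}=\chi-a^\top Qw=r$. Also $v^\top(\gamma I+G)^{-1}v=\gamma\|(\gamma I+G)^{-1}v\|^2\ge0$ for every $v$. So $H/\gamma=\Sigma+kS$ with $\Sigma$ symmetric positive semidefinite and $k\in\mathbb R$. Then

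$$\det(I+H/\gamma)=1+\mathrm{tr}\,\Sigma+\det\Sigma+k^2,\qquad\tfrac12<\Sigma_{21}+k\le\tfrac12\mathrm{tr}\,\Sigma+|k|.$$

If $|k|\ge\frac12$, then $k^2\ge\frac14$. Otherwise $\mathrm{tr}\,\Sigma+k^2\ge(1-|k|)^2\ge\frac14$. In both cases the factor is at least $\frac54$. ■

### A.6 Lemma 5.2: A Large Meta-Game Needs Diverse Checkpoints

**Rescaling.** Softmax policies are positive, so $\nu>0$. Put

$$\tilde Z=\mathrm{diag}(\nu)^{-1/2}Z,\qquad\tilde A=\mathrm{diag}(\nu)^{1/2}A\,\mathrm{diag}(\nu)^{1/2}.$$

The entries of $A$ are bounded by $1$, so $\|\tilde A\|_F\le V$.

If $p,p'\le\nu$, then $|p-p'|\le2\sqrt\nu\,|\sqrt p-\sqrt{p'}|$ coordinatewise. At a stall, (2) and (5) give

$$\|\sqrt y-\sqrt x\|^2\le\rho,\qquad\|\sqrt{x^+}-\sqrt x\|^2\le\rho/2. \tag{13}$$

The two columns of $\tilde Z$ from this stall have squared norms at most $4\rho$ and $4(1+2^{-1/2})^2\rho<12\rho$. Hence $\|\tilde Z\|_F^2\le16m\rho$.

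**The exact meta-game.** Let $G_0=Z^\top AZ=\tilde Z^\top\tilde A\tilde Z$, and write $s_i(\cdot)$ for singular values in decreasing order. Horn's inequalities state that the singular values of a product are weakly log-majorized by the products of the singular values of its factors. This implies the corresponding inequality for sums of any positive power (Horn & Johnson, 1991, §3.3). Together with Hölder's inequality, we get

$$\sum_is_i(G_0)^{2/3}\le\sum_i\big(s_i(\tilde Z)^2\,s_i(\tilde A)\big)^{2/3}\le\big(\|\tilde Z\|_F^2\,\|\tilde A\|_F\big)^{2/3}\le(16m\rho V)^{2/3}.$$

The matrix $G_0$ is skew-symmetric, and $1+v^3\le e^{2v}$ for $v\ge0$. Therefore

$$\log\det(I+G_0/\gamma)=\frac12\sum_i\log\Big(1+\frac{s_i(G_0)^2}{\gamma^2}\Big)\le\sum_i\Big(\frac{s_i(G_0)}\gamma\Big)^{2/3}\le(16m\eta V)^{2/3}.$$

**Errors.** Since $\|z_i\|_1\le2$, each entry of the $2m\times2m$ matrix $G-G_0$ is at most $4\delta$ in absolute value. By (4), $\|G-G_0\|_{\rm op}\le8m\delta\le0.008\gamma$. Also $\|(I+G_0/\gamma)^{-1}\|_{\rm op}\le1$. Hence

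$$\mathcal D\le(1.008)^{2m}\det(I+G_0/\gamma)\le e^{0.016m}\det(I+G_0/\gamma).\qquad■$$

### A.7 Lemma 5.3: Diverse Checkpoints Need Budget

The summary gate of $x^{(i)}$ is active at its own stall and stays frozen until the pool is emptied. So $x^{(j)}$ passes it for every $j>i$. By (2) and (7),

$$\big\|\sqrt{x^{(j)}}-\sqrt{x^{(i)}}\big\|^2\le h(x^{(j)})-h(x^{(i)}).$$

For $l=0,\dots,L-1$, define a vector $R_l$ coordinatewise by

$$R_l^2=\sum_{k\ge0:\ (k+1)2^l\le m-1}\Big(\sqrt{x^{((k+1)2^l)}}-\sqrt{x^{(k2^l)}}\Big)^2.$$

The previous inequality telescopes to $\|R_l\|^2\le\Delta h$. The binary expansion of $j$ splits $[0,j]$ into dyadic intervals, at most one of each length. Hence, coordinatewise,

$$\max_j\sqrt{x^{(j)}}\le\sqrt{x^{(0)}}+\sum_{l<L}R_l.$$

To include the other two policies of each stall, define

$$R_*^2=\sum_j\Big[\big(\sqrt{y^{(j)}}-\sqrt{x^{(j)}}\big)^2+\big(\sqrt{x^{+(j)}}-\sqrt{x^{(j)}}\big)^2\Big].$$

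By (13) and (4), $\|R_*\|^2\le\frac32m\rho\le1$. We have $\sqrt\nu\le\sqrt{x^{(0)}}+\sum_lR_l+R_*$, and taking norms gives $\sqrt V\le2+L\sqrt{\Delta h}$. ■

### A.8 Theorem 5.4 and Corollary 5.5

**Proof of Theorem 5.4.** Consider one epoch. By (8), $h(x)$ is nondecreasing and stays in $[0,d]$. The number of steps that neither stall nor return is at most

$$\frac{2d}{\rho}=\frac{8}{\eta\tau}=\frac{32000\,\Lambda}{\epsilon\sqrt m}.$$

Successive full pools are built during disjoint time intervals. By (9), the pool fills at most $dL^2$ times, so there are at most $m(1+dL^2)$ stalls. The epoch therefore ends, and each of its steps makes at most two queries.

At the end of the epoch, a valid gate $(f,\phi)$ is nonpositive on $\{h\le d\}$. This set contains $x_\tau$, so (6) gives $\mathrm{KL}(x_\tau\|\sigma(\phi))\le d/2$, as the next epoch requires.

There are $\lceil\log_2(8\Lambda/\epsilon^2)\rceil$ epochs, and their radii sum to at most $2\Lambda$. The total number of queries is

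$$O\Big(\Big(\frac{\Lambda}{\epsilon\sqrt m}+m\Big)\log\frac\Lambda\epsilon+m\Lambda L^2\Big).$$

Since $m\le2\epsilon^{-2/3}$ implies $m=O(1/(\epsilon\sqrt m))$, this is the stated bound.

The output $x$ satisfies $\mathrm{KL}(x_\tau\|x)\le\epsilon^2/8$. By (2) and (3),

$$\mathrm{Expl}(x)\le\mathrm{Expl}(x_\tau)+\|x-x_\tau\|_1\le\epsilon.$$

The capacity was counted in §4.3. External opponents only add valid gates to the active family, which every step of the argument allows. ■

**Proof of Corollary 5.5.** For the upper bound, apply Theorem 5.4 with

$$m=\min\big\{\lfloor(N-12)/4\rfloor,\ \lceil\epsilon^{-2/3}\rceil\big\}.$$

For the lower bound, note that $K^*\ge1$, since the uniform policy can have exploitability $\frac12$. If $K^*\ge1/\epsilon$, the claim is immediate. Otherwise $K^*/\delta\le\delta^{-2}$, and Theorem 3.1 gives

$$K^*\sqrt{\min\{N,K^*\}}\ \ge\ \frac{c_0}{\epsilon\log^2(1/\delta)}.$$

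Both $K^*\sqrt N$ and $(K^*)^{3/2}$ are thus at least the right side. Solving each inequality for $K^*$ and averaging the two bounds proves the claim. ■
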